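\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\LB}{\mathrm{LB}^\star}
\newcommand{\Def}{\mathsf{Def}}
\DeclareMathOperator{\tr}{tr}

\title{Subspace--Slicing Certificates for Partial Identification\\ via Orthonormal Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal transport gives sharp bounds on partially identified causal effects, but these bounds are hard to evaluate in high dimension. Wang, Zhang and Gao replace the quadratic transport cost by a certificate that uses exact transport on a subspace and sliced transport on its complement. They show that the certificate is a lower bound, and that its relative error is $O(\sqrt{\bar\delta})$ for regular product models with residual anisotropy $\bar\delta$. We give simpler proofs of both results by working in one orthonormal frame and averaging over frames at the end. Validity takes one display. The error bound takes one lemma in place of five, and neither proof computes a spherical moment. The argument also removes a monotone-regression hypothesis, improves the error to the optimal order $O(\bar\delta)$, and applies to every individual frame. An unconditional clause in the original validity statement is false as printed. We give a counterexample and prove its corrected forms.
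\end{abstract}

\section{Introduction}

The mean squared individual treatment effect depends on the joint law of two potential outcomes, and the data reveal only their marginals given covariates. Within a covariate stratum, the smallest value compatible with the data is a squared Wasserstein distance. Because this distance is hard to estimate for high-dimensional outcomes, one looks for tractable lower bounds.

\citet{wzg}, henceforth WZG, propose the \emph{conditioned subspace--slicing} (CSS) certificate. It adds the transport cost on an $r$-dimensional subspace of $\R^d$ to $k=d-r$ times the sliced cost on the orthogonal complement. Their main theorem (Theorem~3.1) says that this sum never exceeds the full conditional cost. Two companion results (Theorems~3.3 and~3.4) bound the difference.

WZG prove validity in three stages: a second-moment identity on the sphere, a comparison of sliced and full transport, and an orthogonal decomposition lemma. Their error bound needs five further lemmas. These involve a fourth-moment identity on the sphere, a Poincar\'e inequality on hyperplanes, and a triangle inequality through the law of a regression function that is assumed monotone.

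We instead fix an orthonormal frame of the residual space. Squared distance splits exactly into coordinates, which gives validity. The cost lost by transporting one coordinate separately is controlled by the off-diagonal entries in one row of the Jacobian of the optimal map. Subtracting a multiple of the identity does not change those entries, so anisotropy bounds them in every frame. The sliced statements follow by averaging. The paper contributes the following:
\begin{itemize}
\item A proof of the CSS lower bound for arbitrary laws with finite second moments, using no auxiliary lemma and no optimal coupling.
\item A short proof of the error bound, with one hypothesis fewer, a smaller constant, and the optimal rate $\bar\delta$ in place of $\sqrt{\bar\delta}$.
\item Versions of both results for any $k$ orthogonal slices.
\end{itemize}
The original validity proof is already brief, so the saving there is modest. The larger saving is in the error bound. No result of WZG is used in our proofs.

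One clause of WZG's Theorem~3.1 cannot be proved. It bounds the averaged certificate by the \emph{unconditional} transport cost, and their appendix acknowledges that this can fail. We prove the conditional statement in full, together with both corrected forms of that clause given in their appendix.

\paragraph{Organization.} Section~\ref{sec:prelim} fixes notation and states the classical facts we use. Section~\ref{sec:theory} states the results, and Section~\ref{sec:examples} shows their limits by examples. All proofs of the results are in Appendix~\ref{app:proofs}.

\subsection{Literature Review and Positioning}

\paragraph{Lower bounds from projections.}
\citet{cuesta} showed that the one-dimensional costs along an orthonormal basis sum to at most $W_2^2$. Our validity proof is their argument with one block of coordinates kept together, followed by an average. The comparison $k\,\SW_2^2\le W_2^2$ appears in \citet{bonnotte}, and \citet{rowland} estimate sliced distances with random orthonormal frames. \citet{nguyen} characterizes the measures on directions that give lower bounds, a class that includes both bases and the scaled uniform measure.

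\paragraph{Linearized transport inequalities.}
Talagrand's inequality for triangular maps is due to \citet{talagrand} for Gaussian measures, and \citet{bkm} prove it for strongly log-concave measures. Obtaining a Poincar\'e inequality by linearizing a transport inequality is the method of \citet{ottovillani}. \citet{cordero} combine it with triangular maps. \citet{ferreira} uses transport that moves mass in one direction to prove a directed Poincar\'e inequality on the cube. Lemma~\ref{lem:key} applies these ideas with an order constraint on the first coordinate alone.

\paragraph{Relation to the original analysis.}
The certificate, the anisotropy index and the regularity conditions are WZG's, and theirs is the only earlier bound on the deficit in terms of $\bar\delta$ that we know. We keep two of their elementary steps and reprove them: the product coupling in Appendix~\ref{app:bias}, and the lower bound \eqref{eq:scale} on the transport cost. What we add is the frame-wise estimate \eqref{eq:frame-gap} and its consequences.

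\section{Preliminaries}\label{sec:prelim}

All laws have finite second moments. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the $L^2$ norm of a random variable or vector, and $\mu^V$ for the image of $\mu$ under the orthogonal projection $P_V$. The cost $W_2^2(\mu,\nu)$ is the infimum of $\E|X-Y|^2$ over couplings $X\sim\mu$, $Y\sim\nu$.

\paragraph{Slices and frames.}
For laws $\alpha,\beta$ on a $k$-dimensional Euclidean space and a unit vector $\theta$, let $w(\theta)$ be the cost $W_2^2$ between their images under $x\mapsto\langle\theta,x\rangle$. The sliced cost $\SW_2^2(\alpha,\beta)$ is the mean of $w$ over the unit sphere, and the deficit is
\[
\Def_k(\alpha,\beta):=W_2^2(\alpha,\beta)-k\,\SW_2^2(\alpha,\beta).
\]
A \emph{frame} is an orthonormal basis $e=(e_1,\dots,e_k)$. Each vector of a Haar-distributed frame is uniform on the sphere, so
\begin{equation}\label{eq:average}
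k\,\SW_2^2(\alpha,\beta)=\E_e\sum_{j=1}^k w(e_j).
\end{equation}

\paragraph{Monotone and triangular transport.}
On the line, a coupling carried by the graph of a nondecreasing function is optimal. If $S$ has a continuous distribution function $F$ and the target has quantile function $G^{-1}$, the unique optimal coupling is $(S,G^{-1}(F(S)))$ \citep[Chapter~2]{villani}.

A law on $\R^k$ is \emph{$a$-strongly log-concave}, for $a>0$, if it has density $e^{-\Phi}$ with $\Phi\in C^2(\R^k)$ and $\nabla^2\Phi\succeq aI_k$.

\begin{proposition}[{\citealp{talagrand}; \citealp[Section~3]{bkm}}]\label{prop:talagrand}
Let $X\sim\alpha$ be $a$-strongly log-concave, and let $\rho$ be a bounded probability density with respect to $\alpha$. Let $Y\sim\rho\alpha$ be the image of $X$ under the increasing triangular (Knothe--Rosenblatt) map. In particular, $Y_1=F_{Y_1}^{-1}(F_{X_1}(X_1))$. Then
\[
\E|Y-X|^2\le\frac2a\int\rho\log\rho\,\mathrm d\alpha .
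\]
\end{proposition}

This classical inequality takes the place of the Brascamp--Lieb inequality cited by WZG. It is not needed for validity. Appendix~\ref{app:shortcut} shows that it is not needed for their square-root rate either, if one keeps their hypotheses.

\section{Theoretical Analysis: Certificates in a Fixed Frame}\label{sec:theory}

Let $Z$ be a covariate summary, let $\mu_{0|z},\mu_{1|z}$ be conditional laws on $\R^d$, and let $\mu_0,\mu_1$ be their mixtures over $Z$. Fix $1\le r\le d-1$ and put $k=d-r$. For an $r$-dimensional subspace $V$ and a frame $e$ of $V^\perp$, define
\begin{align*}
\mathcal L_z(V;e)&:=W_2^2\big(\mu_{1|z}^V,\mu_{0|z}^V\big)+\sum_{j=1}^k w(e_j),\\
\mathcal L_z(V)&:=W_2^2\big(\mu_{1|z}^V,\mu_{0|z}^V\big)+k\,\SW_2^2\big(\mu_{1|z}^{V^\perp},\mu_{0|z}^{V^\perp}\big),
\end{align*}
where $w$ refers to the two laws on $V^\perp$. By \eqref{eq:average}, $\mathcal L_z(V)=\E_e\,\mathcal L_z(V;e)$. The CSS certificate is $\LB(z):=\sup_V\mathcal L_z(V)$.

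\subsection{Validity of the Certificate}

A coupling $(X,Y)$ of $\mu_1$ and $\mu_0$ \emph{preserves strata} if it can be defined jointly with $Z$ so that, given $Z=z$, it couples $\mu_{1|z}$ and $\mu_{0|z}$. This includes the case considered by WZG, in which $Z=\zeta(X)=\zeta(Y)$ for a summary map $\zeta$.

\begin{theorem}[Validity; cf.\ WZG, Theorem~3.1]\label{thm:valid}
For all $z$, $V$ and $e$, we have $\mathcal L_z(V;e)\le W_2^2(\mu_{1|z},\mu_{0|z})$. Consequently,
\[
\LB(z)\le W_2^2(\mu_{1|z},\mu_{0|z})\quad\text{for all }z,
\qquad
\E\,\LB(Z)\le\E\,W_2^2(\mu_{1|Z},\mu_{0|Z}).
\]
If some optimal coupling of $\mu_1$ and $\mu_0$ preserves strata, then also $\E\,\LB(Z)\le W_2^2(\mu_1,\mu_0)$.
\end{theorem}

The hypothesis in the last sentence cannot be dropped (Section~\ref{sec:limits}).

\subsection{Bias Control via Off-Diagonal Derivatives}

When signal and residual are independent, the error of the certificate reduces to a quantity on the residual space.

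\begin{theorem}[Reduction to the residual; cf.\ WZG, Theorem~3.3]\label{thm:bias}
Fix $z$, and suppose that $\mu_{1|z}=\mu_{1|z}^U\otimes\alpha$ and $\mu_{0|z}=\mu_{0|z}^U\otimes\beta$ on $U\oplus U^\perp$, where $\dim U=r$. Then, for every frame $e$ of $U^\perp$,
\begin{equation}\label{eq:bias}
W_2^2(\mu_{1|z},\mu_{0|z})-\mathcal L_z(U;e)\le W_2^2(\alpha,\beta)-\sum_j w(e_j).
\end{equation}
Consequently, $0\le W_2^2(\mu_{1|z},\mu_{0|z})-\LB(z)\le\Def_k(\alpha,\beta)$.
\end{theorem}

To bound the right side, identify $U^\perp$ with $\R^k$ and let $X\sim\alpha$.

\begin{assumption}\label{ass:regular}
The law $\alpha$ is $a$-strongly log-concave with covariance $I_k$. The optimal map $T=\nabla\varphi$ from $\alpha$ to $\beta$ is Lipschitz, and $J:=\nabla T$ satisfies $mI_k\preceq J\preceq LI_k$ almost everywhere, where $1<m\le L$.
\end{assumption}

This is WZG's Assumption~A.5 without centering and without its monotone-regression condition. That condition asks that $t\mapsto\E[\langle\theta,T(X)\rangle\mid\langle\theta,X\rangle=t]$ be nondecreasing for almost every $\theta$. Their proof takes $T$ to be $C^1$, which together with the bounds on $J$ makes it Lipschitz. Their statement fails if $T$ may jump (Section~\ref{sec:limits}). Following WZG, set
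\[
\delta(J):=1-\frac{(\tr J)^2}{k\tr(J^2)},\qquad\bar\delta:=\E\,\delta(J(X)).
\]

\begin{theorem}[Linear anisotropy bound; cf.\ WZG, Theorem~3.4]\label{thm:deficit}
Under Assumption~\ref{ass:regular}, let $\kappa:=L^2/\big(am(m-1)^2\big)$. For every frame $e$,
\begin{equation}\label{eq:frame-gap}
W_2^2(\alpha,\beta)-\sum_j w(e_j)
\le\frac1{am}\,\E\sum_{i\ne j}\langle e_i,J(X)e_j\rangle^2
\le\kappa\,\bar\delta\,W_2^2(\alpha,\beta).
\end{equation}
Consequently,
\begin{equation}\label{eq:deficit}
\frac{\Def_k(\alpha,\beta)}{W_2^2(\alpha,\beta)}\le\min\{1,\kappa\bar\delta\}\le\sqrt\kappa\,\sqrt{\bar\delta}.
\end{equation}
\end{theorem}

The outer inequality in \eqref{eq:deficit} is WZG's conclusion. Their proof gives the constant $\frac{2L}{m-1}\sqrt{\frac{k}{a(k+2)}}$, which exceeds $\sqrt\kappa$ for every $k\ge1$.

\subsection{Application to Causal Partial Identification}

Let $\mu_{0|z}$ and $\mu_{1|z}$ be the conditional laws of the potential outcomes $Y(0)$ and $Y(1)$. Their unknown joint law is a coupling, so Theorem~\ref{thm:valid} gives
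\[
\E\big[|Y(1)-Y(0)|^2\mid Z=z\big]\ge\mathcal L_z(V;e),
\qquad
\E|Y(1)-Y(0)|^2\ge\E\,\LB(Z).
\]
The causal bound therefore does not depend on the false unconditional clause. Under the hypotheses of Theorems~\ref{thm:bias} and~\ref{thm:deficit}, and because projection does not increase $W_2$, every frame $e$ of $U^\perp$ satisfies
\[
(1-\kappa\bar\delta)\,W_2^2(\mu_{1|z},\mu_{0|z})\le\mathcal L_z(U;e)\le W_2^2(\mu_{1|z},\mu_{0|z}).
\]
Any $k$ orthogonal slices thus achieve the guarantee with no Monte Carlo error. This is a population statement and does not address the estimation of the conditional laws.

\section{Examples}\label{sec:examples}

\subsection{Sharpness of the Rate}

Take $\alpha=\mathcal N(0,I_2)$ and $T(x)=Ax$, where $A=\left(\begin{smallmatrix}2&t\\ t&2\end{smallmatrix}\right)$ and $t\downarrow0$. Then $a=1$, $m=2-t$, $L=2+t$, and
\[
W_2^2(\alpha,\beta)=2+2t^2,\qquad\bar\delta=\frac{t^2}{4+t^2},\qquad w(\theta)=(|A\theta|-1)^2.
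\]
In the standard frame, the left side of \eqref{eq:frame-gap} is $4\sqrt{4+t^2}-8\sim t^2$, and the middle term is $2t^2/(2-t)\sim t^2$. So the factor $1/(am)$ cannot be replaced by $c/(am)$ with $c<1$.

For $\theta=(\cos\omega,\sin\omega)$ we have $|A\theta|^2=4+t^2+4t\sin2\omega$, so the mean of $|A\theta|$ is $2+t^2/8+O(t^3)$. It follows that $\Def_2=t^2/2+O(t^3)$ and $\Def_2/W_2^2\sim\bar\delta$. The first power of $\bar\delta$ is therefore optimal.

\subsection{Limits of the Original Statements}\label{sec:limits}

\paragraph{The unconditional clause.}
Let $Z$ be uniform on $\{0,1\}$. Let $\mu_{0|z}$ and $\mu_{1|z}$ be the point masses at $(z,2z)$ and $(z,2-2z)$ in $\R^2$, so that $Z$ is the first coordinate in both arms. Then $\LB(z)=4$ in both strata. Matching the atoms of $\mu_0$ and $\mu_1$ horizontally gives $W_2^2(\mu_1,\mu_0)\le1<\E\,\LB(Z)$.

\paragraph{Maps with jumps.}
Let $\alpha=\mathcal N(0,I_2)$ and $T(x)=2x+(\operatorname{sign}x_1,0)$, the gradient of $|x|^2+|x_1|$. Then $J=2I_2$ almost everywhere, so $\bar\delta=0$, and the projected regressions are increasing. For $\theta$ off the axes, $\langle\theta,T(X)\rangle$ is not a function of $\langle\theta,X\rangle$, so the projected coupling is not optimal. Hence $\Def_2>0$, and smoothness off a null set is not enough.

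\paragraph{Subspace recovery and sampling error.}
We do not reprove WZG's Theorems~3.6 and~3.7, which need amendment. Take $\mu_0=\mathcal N(0,I_2)$, $\mu_1=\mathcal N((t,0),I_2)$ with $t>0$, and $r=1$. Every line $V$ has $\mathcal L(V)=t^2$ and is a maximizer, whereas their Theorem~3.6 would force every maximizer to be the first axis. Their estimator is at least the squared difference of the sample means, $|(t,0)+\xi|^2$, where the law of the Gaussian error $\xi$ does not depend on $t$. Its mean absolute error is therefore at least $2t\,\E(\xi_1)_+$, whereas the bound in their Theorem~3.7 does not depend on $t$.

\section{Conclusion}

The CSS objective is an average of certificates attached to single frames. In each frame, validity follows from Pythagoras' theorem, and the error is controlled by the off-diagonal part of the Jacobian. Working frame by frame shortens the proofs, removes the monotone-regression hypothesis, and gives the optimal dependence on anisotropy.

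\appendix

\section{Proofs for Section~\ref{sec:theory}}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:valid}}

\begin{proof}
For any coupling $(X,Y)$ of $\mu_{1|z}$ and $\mu_{0|z}$,
\[
\E|X-Y|^2=\E|P_VX-P_VY|^2+\sum_{j=1}^k\E\big(\langle e_j,X\rangle-\langle e_j,Y\rangle\big)^2\ \ge\ \mathcal L_z(V;e),
\]
because each term is the cost of a coupling of the corresponding projected laws. Take the infimum over couplings, the mean over $e$, and the supremum over $V$. This gives $W_2^2(\mu_{1|z},\mu_{0|z})\ge\LB(z)$.

Integrating in $z$ gives the averaged bound.\footnote{Every projected distance is $1$-Lipschitz in each law with respect to $W_2$. So $\LB$ is a continuous function of the pair of laws, and is measurable in $z$.} If an optimal coupling of $\mu_1$ and $\mu_0$ preserves strata, conditioning its cost on $Z$ gives $W_2^2(\mu_1,\mu_0)\ge\E\,W_2^2(\mu_{1|Z},\mu_{0|Z})$, and the last claim follows.
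\end{proof}

\subsection{Proof of Theorem~\ref{thm:bias}}\label{app:bias}

\begin{proof}
The product of a coupling on $U$ and a coupling on $U^\perp$ couples the full laws, and the two costs add. Hence
\[
W_2^2(\mu_{1|z},\mu_{0|z})\le W_2^2\big(\mu_{1|z}^U,\mu_{0|z}^U\big)+W_2^2(\alpha,\beta),
\]
which is \eqref{eq:bias}. Average over $e$ and use $\mathcal L_z(U)\le\LB(z)\le W_2^2(\mu_{1|z},\mu_{0|z})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:deficit}}

Inside expectations and $L^2$ norms, functions are evaluated at $X\sim\alpha$. Write $\nabla'=(\partial_2,\dots,\partial_k)$. Rearranging $X_1$ cannot increase its covariance with a nondecreasing function of $X_1$. The lemma bounds the increase when the function also depends on the other coordinates.

\begin{lemma}\label{lem:key}
Let $\alpha$ be $a$-strongly log-concave, and let $f:\R^k\to\R$ be Lipschitz and nondecreasing in $x_1$. Suppose that $u(X)$ has the same law as $X_1$, and put $h(x):=u(x)-x_1$. Then
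\[
\E[fh]\le a^{-1/2}\,\|\nabla'f\|_2\,\|h\|_2 .
\]
\end{lemma}

\begin{proof}
We may assume that $f$ is smooth with bounded Hessian. Indeed, its mollifications have this property and satisfy the hypotheses. They converge to $f$ uniformly, and their gradients converge to $\nabla f$ boundedly almost everywhere.

Let $\tau$ be clipping to $[-R,R]$, and put $h_R(x):=\tau(u(x))-\tau(x_1)$. This function is bounded and has mean zero. For every $t$,
\begin{equation}\label{eq:order}
\E\big[h_R\mathbf 1_{\{X_1>t\}}\big]\le\E\big(\tau(u)-\tau(t)\big)_+-\E\big(\tau(X_1)-\tau(t)\big)_+=0 .
\end{equation}
For small $\varepsilon>0$, apply Proposition~\ref{prop:talagrand} with $\rho=1+\varepsilon h_R$. By \eqref{eq:order}, $F_{Y_1}\ge F_{X_1}$, so $Y_1\le X_1$ and $\partial_1f(X)\,(Y_1-X_1)\le0$. Expanding $\rho\log\rho$ gives
\[
\|Y-X\|_2^2\le a^{-1}\varepsilon^2\|h_R\|_2^2+O(\varepsilon^3).
\]
Taylor's formula and the Cauchy--Schwarz inequality now yield
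\[
\varepsilon\,\E[fh_R]=\E[f(Y)-f(X)]\le\|\nabla'f\|_2\,\|Y-X\|_2+O(\varepsilon^2).
\]
Divide by $\varepsilon$ and let $\varepsilon\to0$. Then let $R\to\infty$, using $h_R\to h$ and $|h_R|\le|h|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deficit}]
The hypotheses and $\bar\delta$ are invariant under orthogonal changes of coordinates, so we use the coordinates of $e$. Put $\eta_j^2:=\E\sum_{i\ne j}J_{ji}^2$, where the sum is over $i$.

\emph{Step 1: one coordinate.}
The Lipschitz function $f(x):=T_1(x)-mx_1$ is nondecreasing in $x_1$, and $\|\nabla'f\|_2=\eta_1$. Since $T_1$ is strictly increasing in $x_1$, the variable $T_1(X)$ has no atoms. Monotone transport therefore gives a function $u$ such that $u(X)$ has the law of $X_1$ and $w(e_1)=\E(T_1-u)^2$. With $h=u-x_1$, the equality $\E u^2=\E X_1^2$ gives both $2\E[X_1h]=-\|h\|_2^2$ and
\begin{equation}\label{eq:gap}
\E(T_1-X_1)^2-w(e_1)=2\,\E[T_1h].
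\end{equation}
By Lemma~\ref{lem:key},
\[
2\,\E[T_1h]=2\,\E[fh]-m\|h\|_2^2\le\frac{2\eta_1}{\sqrt a}\|h\|_2-m\|h\|_2^2\le\frac{\eta_1^2}{am}.
\]
The same holds in every coordinate. Summing, and using $W_2^2(\alpha,\beta)=\E|T(X)-X|^2$, proves the first inequality in \eqref{eq:frame-gap}.

\emph{Step 2: normalization.}
Subtracting a multiple of $I_k$ does not change off-diagonal entries, so
\begin{equation}\label{eq:offdiag}
\sum_j\eta_j^2\le\E\Big\|J-\frac{\tr J}{k}I_k\Big\|_F^2=\E\big[\tr(J^2)\,\delta(J)\big]\le kL^2\bar\delta .
\end{equation}
The Lipschitz map $D(x):=T(x)-x$ has Jacobian at least $(m-1)I_k$ almost everywhere. Hence $\langle D(x)-D(y),x-y\rangle\ge(m-1)|x-y|^2$, and so $|D(x)-D(y)|\ge(m-1)|x-y|$. For an independent copy $\tilde X$ of $X$ we have $\E|X-\tilde X|^2=2k$, and therefore
\begin{equation}\label{eq:scale}
W_2^2(\alpha,\beta)=\E|D(X)|^2\ge\tfrac12\,\E|D(X)-D(\tilde X)|^2\ge k(m-1)^2 .
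\end{equation}
Together, \eqref{eq:offdiag} and \eqref{eq:scale} give the second inequality in \eqref{eq:frame-gap}. Averaging over $e$ and using $\Def_k\le W_2^2$ gives \eqref{eq:deficit}.
\end{proof}

\subsection{A Shortcut under the Original Hypotheses}\label{app:shortcut}

Lemma~\ref{lem:key} can be skipped if one wants only WZG's Theorem~3.4. The following argument uses the inequality that they cite \citep{bl}: for an $a$-strongly log-concave law and Lipschitz $f$, $\operatorname{Var}f\le a^{-1}\E|\nabla f|^2$.

Assume, as they do, that $X$ is centered and the monotone-regression condition holds. In almost every frame, $g(X_1):=\E[T_1\mid X_1]$ is then nondecreasing in $X_1$. Monotone couplings are optimal, so $\E[g(X_1)h]\le0$. Also, $T_1-g(X_1)$ is orthogonal to $X_1$, and $\|u\|_2=1$. The gap \eqref{eq:gap} thus satisfies
\[
2\,\E[T_1h]\le2\,\E\big[(T_1-g(X_1))\,u\big]\le2\,\|T_1-g(X_1)\|_2\le\frac{2\eta_1}{\sqrt a}.
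\]
The last step applies the variance inequality to the conditional law of $(X_2,\dots,X_k)$ given $X_1$, which is $a$-strongly log-concave. By Cauchy--Schwarz and \eqref{eq:offdiag}, the $k$ gaps sum to at most $2kL\sqrt{\bar\delta/a}$. Averaging over frames and using \eqref{eq:scale} gives
\[
\frac{\Def_k(\alpha,\beta)}{W_2^2(\alpha,\beta)}\le\frac{2L}{\sqrt a\,(m-1)^2}\,\sqrt{\bar\delta}.
\]
This is their statement, with a constant that depends only on $a$, $m$ and $L$. \qed

\end{document}
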